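# The K-MAX Problem with Extra Arms: A Nearly Tight Bound for Reaching the Exact Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $K$-MAX problem one selects $K$ out of $m$ independent random variables (arms) to maximize their expected maximum. Chen et al. (2016) gave a polynomial-time approximation scheme for it and used the scheme to bound the $(1-\epsilon)$-approximation regret of the bandit version. We ask how many arms beyond $K$ a polynomial-time algorithm needs in order to lose nothing against the best $K$ arms. For inputs of $N$ bits, the answer is $\log^{2-o(1)}N$ under the Exponential Time Hypothesis. We prove that $o(\log^2N/\sqrt{\log\log N})$ extra arms do not suffice under this hypothesis, and that $O(\log^{3/2}N)$ do not suffice unless P = NP. We also give an algorithm that uses $O(\log^2N)$ extra arms, or $O((\log\log\frac1\epsilon)^2)$ if an error of $\epsilon$ is allowed. It yields a polynomial-time bandit policy that plays $K+O((\log\log T)^2)$ arms per round and has $\tilde O(\sqrt T)$ regret against the exact optimum.

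## 1 Introduction

An auctioneer invites $K$ of $m$ bidders, whose bids are independent, and collects the highest bid. Choosing whom to invite is the $K$-MAX problem. It is the main application in the work of Chen et al. [2] on combinatorial bandits with general reward functions. They give a polynomial-time approximation scheme (PTAS) for known distributions and combine it with their learning algorithm SDCB when the distributions are unknown.

The resulting policy competes with a $1-\epsilon$ fraction of the optimum. Against the optimum itself, its guarantee allows a loss of $\epsilon T$ in $T$ rounds. One cannot set $\epsilon=0$, because the offline problem is NP-hard [6, 15]. The auctioneer could instead invite a few more bidders. This raises the question we study: *how many extra arms does it take to improve the PTAS to an exact guarantee?*

Known results leave a wide range. NP-hardness only rules out using no extra arm. Greedy algorithms come close to the optimum, but they multiply the budget. For example, the standard submodularity argument needs $K\ln(1/\epsilon)$ arms for error $\epsilon$.

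We show that the overhead is additive, and we determine it up to a factor of $\sqrt{\log\log N}$. Our contributions are:

- **(a)** A lower bound of order $\log^2N/\sqrt{\log\log N}$ on the number of extra arms, assuming the Exponential Time Hypothesis (ETH). It holds even if each arm takes at most 25 values (Theorem 1).
- **(b)** An algorithm with $O(\log^2N)$ extra arms (Theorem 2). Its rounding is optimal up to a constant factor for the relaxation it uses (Proposition 1).
- **(c)** An algorithm that reaches inverse-polynomial accuracy in quasi-polynomial time with a single extra arm (Theorem 3).

**Related Work.** Approximation schemes for $K$-MAX were developed further in [13, 15, 19]. All of them keep the budget and lose a factor $1-\epsilon$.

Closest to our work is that of Goel, Guha and Munagala [6] on the complementary objective, the expected minimum. They show that polynomial-factor approximation within the budget is NP-hard (see also [5]), and they obtain a $(1+\epsilon)$-approximation by enlarging the budget multiplicatively. We use their idea of encoding a covering integer program in the logarithms of distribution functions. An adaptive version is treated in [20]. The effect of extra arms on regret against a single best arm is studied in [1, 9]. We know of no earlier polylogarithmic additive guarantee for $K$-MAX, and of no earlier hardness result for polylogarithmically many extra arms.

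Our algorithm adapts the grouping and iterated rounding of Karmarkar and Karp [11] for bin packing to a convex relaxation of the kind used in [7]. For bin packing, their $O(\log^2)$ additive error was later reduced to $O(\log)$ [10]. Theorem 1 rules out such an improvement for $K$-MAX unless P = NP.

Logarithmic obstacles to rounding monotone columns are known from the discrepancy of permutations [4, 16]. Descending a tree against the signs of a solution is also a familiar device in discrepancy theory (see [12]). Tree constructions have recently given unbounded additive gaps and hardness for bin packing [3, 17, 21]. Our proofs do not use these results.

## 2 Setup and Notation

**Problem Formulation.** An instance consists of an integer $K\ge1$ and independent random variables $X_1,\dots,X_m$ with finite supports in $[0,1]$. Let $D$ be their joint distribution and $F_i$ the cumulative distribution function (CDF) of $X_i$. Support points and CDF values are given as fractions in binary, and $N$ is the total input length. Define
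$$r_D(S)=\mathbb E\Big[\max_{i\in S}X_i\Big],\qquad \mathsf{OPT}=\max_{|S|\le K}r_D(S),$$
with $r_D(\emptyset)=0$. Let $S^*$ attain $\mathsf{OPT}$. An algorithm may return more than $K$ arms, but it is always compared with $\mathsf{OPT}$. We write $\log$ for $\log_2$.

**The Shortfall.** Let $L_D(S)=1-r_D(S)$. Take a grid $1=v_0>v_1>\dots>v_s=0$ containing all support points, and put $w_j=v_{j-1}-v_j$. By independence,
$$L_D(S)=\int_0^1\prod_{i\in S}F_i(x)\,dx=\sum_{j=1}^s w_j\prod_{i\in S}F_i(v_j).\tag{1}$$
We call the indices $j\in[s]$ *rows*. For each arm $i$, the sequence $-\ln F_i(v_j)$ is nondecreasing in $j$.

Every $r_D(S)$ is an integer multiple of $1/Q$, where $Q\le2^N$ is the product of the denominators in the input. Hence $r_D(S)>\mathsf{OPT}-2^{-N}$ implies $r_D(S)\ge\mathsf{OPT}$.

## 3 Lower Bound on the Number of Extra Arms

The lower bound holds even if the algorithm may miss the optimal shortfall by a very large factor.

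**Theorem 1.** *There is a constant $c>0$ with the following property. Suppose that, on every instance whose arms take at most 25 values each, a deterministic polynomial-time algorithm returns a set $S$ with*
$$|S|\le K+h(N)\qquad\text{and}\qquad L_D(S)\le 2^{N^c}L_D(S^*).$$

1. *If $h(N)=O(\log^{3/2}N)$, then P = NP.*
2. *If $h(N)=o(\log^2N/\sqrt{\log\log N})$, then $\mathrm{NP}\subseteq\bigcap_{\gamma>0}\mathrm{DTIME}(2^{n^\gamma})$, so ETH fails.*

*In particular, both conclusions apply to algorithms that guarantee $r_D(S)\ge\mathsf{OPT}$.*

The proof is in Appendix A. With suitable weights, (1) becomes a covering problem with nondecreasing columns. The difficulty is that one extra column can repair small deficits in all rows at once, so a reduction must force deficits to add up.

We place many copies of an exact cover instance on a tree. If the instance is far from having an exact cover, the errors of these copies accumulate along some root-to-leaf path. Two mirrored rows per leaf expose the accumulated error while keeping the columns monotone. This forces almost $\log N$ extra arms. We then repeat the construction at $\Theta(\log N)$ geometric scales and show that the scales can share only a constant fraction of their extra arms.

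## 4 A Nearly Matching Algorithm

Given $\epsilon$, let $\Lambda=\max\{\Lambda_0,\lceil\log(7/\epsilon)\rceil\}$, where the integer $\Lambda_0$ is a large absolute constant. Compute rationals $a_{ij}\in[0,\Lambda]$ that are nondecreasing in $j$ and within $e^{-\Lambda}/m$ of $\min\{-\ln F_i(v_j),\Lambda\}$. (Taking running maxima restores monotonicity after numerical approximation.) For $y\in[0,1]^m$, define the convex function
$$\Phi(y)=\sum_{j=1}^s w_j\exp\Big(-\sum_{i=1}^m y_ia_{ij}\Big).$$
Truncation and rounding each change a product in (1) by at most $e^{-\Lambda}$. Therefore
$$|\Phi(\mathbf 1_S)-L_D(S)|\le2e^{-\Lambda}\qquad\text{for all }S\subseteq[m].\tag{2}$$

> **Algorithm 1: Round-K-MAX**
>
> 1. Minimize $\Phi$ over $\{y\in[0,1]^m:\|y\|_1\le K\}$ to additive accuracy $e^{-\Lambda}$.
> 2. Let $n$ be the number of fractional coordinates of $y$. If $n=0$, go to step 5.
> 3. Set $H=\Lambda+\lceil\log n\rceil$ and $\theta=14\lceil\log(nH)\rceil/n$. If $\theta>1/4$, go to step 5.
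> 4. Replace $y$ by the vector $y'$ of Lemma 5 (Appendix B), and go to step 2.
> 5. Output $S=\{i:y_i>0\}$.

Step 4 scales the fractional coordinates up slightly. It then makes at least half of them integral while preserving a short list of linear statistics. The scaling pays for the error in the statistics that are not preserved.

**Guarantees.** The proofs of the following results are in Appendix B.

**Theorem 2.** *For $0<\epsilon<1/16$, Algorithm 1 runs in time $\mathrm{poly}(N,\log\frac1\epsilon)$ and returns a set $S$ with*
$$r_D(S)\ge\mathsf{OPT}-\epsilon,\qquad |S|\le K+O\big((\log\log\tfrac1\epsilon)^2\big).$$
*With $\epsilon=2^{-N-5}$, it returns in polynomial time a set of at most $K+O(\log^2N)$ arms with $r_D(S)\ge\mathsf{OPT}$.*

We do not know how to close the factor $\sqrt{\log\log N}$ between Theorems 1 and 2. For rounding against the convex relaxation, however, the order $\log^2N$ is exact, with no complexity assumption.

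**Proposition 1.** *There are arbitrarily large instances with a vector $y\in[0,1]^m$, $\|y\|_1=K$, such that every set $S$ with $L_D(S)\le\sum_jw_j\prod_iF_i(v_j)^{y_i}$ has at least $K+\Omega(\log^2N)$ arms.*

The instances behind Theorem 1 have exponentially small shortfalls. The next result shows that NP-hardness cannot extend to inverse-polynomial accuracy, even for one extra arm, unless NP has quasi-polynomial-time algorithms.

**Theorem 3.** *For $0<\epsilon<1/16$, a set $S$ with $|S|\le K+1$ and $r_D(S)\ge\mathsf{OPT}-\epsilon$ can be found in time $N^{O(\log^5(1/\epsilon))}$.*

## 5 Applications

**The $K$-MAX Bandit.** Now let the arms have unknown independent distributions on $[0,1]$. In round $t$ the player selects a set $S_t$ and observes the outcomes of its arms. We run Lazy-SDCB [2] with Algorithm 1 as its oracle and $\epsilon=1/T$.

**Corollary 1.** *For a known horizon $T>16$, there is a policy with running time $\mathrm{poly}(m,T)$ that plays at most $K'=K+O((\log\log T)^2)$ arms per round and satisfies*
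$$T\cdot\mathsf{OPT}-\sum_{t=1}^T\mathbb E[r_D(S_t)]\le O\big(\sqrt{mK'T\log T}+m\big).$$

The proof is in Appendix C. The standard analysis of a greedy oracle needs order $K\log T$ arms to compete with the same benchmark. Theorem 1 does not show that our value of $K'$ is necessary, since a policy may spend time polynomial in $T$ rather than in $\log T$.

**Minimizing the Expected Minimum.** The Minimum-Element problem of [6], with unit costs, asks for $K$ of the independent nonnegative variables $Y_1,\dots,Y_m$ that minimize $\mathbb E[\min_{i\in S}Y_i]$. If $Y_i\le M$ and $X_i=1-Y_i/M$, this objective equals $M\cdot L_D(S)$.

Theorem 2 therefore matches the optimum with $O(\log^2N)$ extra variables. For values in $\{1,\dots,M\}$, it gives a $(1+\epsilon)$-approximation with $O((\log\log(M/\epsilon))^2)$ extra variables. In comparison, the algorithm of [6], which also handles general costs, multiplies the budget by $O(\log\log M)$ for fixed $\epsilon$. Conversely, with $o(\log^2N/\sqrt{\log\log N})$ extra variables, Theorem 1 rules out even a $2^{N^c}$-approximation under ETH.

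# Appendix

## A Missing Proofs from Section 3

Section A.1 states the problem we reduce from, and Section A.2 builds the tree. Section A.3 turns the tree into a covering problem with monotone columns. Section A.4 converts that problem to $K$-MAX and completes the proof.

### A.1 Exact Cover with a Gap

Let $\mathcal C$ be a nonempty family of 3-element subsets of a set $U$, where $n=|U|$ is divisible by 3. An *exact cover* is a subfamily that covers every element exactly once. Call $(U,\mathcal C)$ *$\kappa$-far* if, for every subfamily, at least $\kappa n$ elements are not covered exactly once.

**Lemma 1.** *For some constant $\kappa>0$, it is NP-hard to distinguish instances that have an exact cover from $\kappa$-far instances.*

*Proof.* We use Petrank's theorem on bounded three-dimensional matching [18]. It gives constants $B$ and $\epsilon_0>0$ such that, for instances in which each element lies in at most $B$ triples, it is NP-hard to distinguish two cases:

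- there is an exact cover;
- every family of disjoint triples misses at least $\epsilon_0n$ elements.

In the second case, take any subfamily, and suppose that $z$ elements are not covered exactly once. Delete the at most $Bz$ triples that contain one of these elements. The remaining triples are disjoint and miss at most $(3B+1)z$ elements. So $\kappa=\epsilon_0/(3B+1)$ works. ∎

### A.2 Accumulating Errors along a Tree

Fix an integer $d\ge1$ and put $k=\lceil\log n\rceil$. A *letter* is a tuple $(e,\sigma_0,\dots,\sigma_k)\in U\times\{-1,1\}^{k+1}$, and a *leaf* is a word of $d$ letters. Order letters and leaves lexicographically, and identify the leaves with $1,\dots,P$, where $P=(n2^{k+1})^d$.

A *site* is a pair $\nu=(x,\pi)$, where $x$ is a word of fewer than $d$ letters and $\pi\in\{-1,1\}^i$ for some $0\le i<k$. Let $V$ be the set of sites, so that $|V|\le P$. Each site will hold a copy of $(U,\mathcal C)$.

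For such a site $\nu$ and an element $e\in U$, define $\phi_{\nu,e}:[P]\to\{-1,0,1\}$ as follows. If the leaf $p$ begins with $x$ followed by a letter $(e,\sigma_0,\dots,\sigma_k)$ with $(\sigma_1,\dots,\sigma_i)=\pi$, set
$$\phi_{\nu,e}(p)=\sigma_0\sigma_{i+1}.$$
Otherwise set $\phi_{\nu,e}(p)=0$.

**Lemma 2.** *Let $\delta_{\nu,e}$ be integers. Suppose that for each site $\nu$, at least $\kappa n$ elements $e$ have $\delta_{\nu,e}\ne0$. Then some leaf $p$ satisfies*
$$\sum_{\nu,e}\delta_{\nu,e}\,\phi_{\nu,e}(p)\le-d\sqrt{\kappa k}.$$

*Proof.* For a word $x$ of fewer than $d$ letters, define a function on letters by
$$M_x(e,\sigma_0,\dots,\sigma_k)=\sigma_0\sum_{i=0}^{k-1}\sigma_{i+1}\,\delta_{(x,(\sigma_1,\dots,\sigma_i)),\,e}.$$
At the leaf $p=x_1\cdots x_d$, the sum in the lemma equals $\sum_{r=1}^dM_{x_1\cdots x_{r-1}}(x_r)$.

Evaluate $M_x$ at a uniformly random letter. For $i<i'$, the product of terms $i$ and $i'$ has mean zero, because $\sigma_{i'+1}$ is independent of its other factors. Each squared term has mean at least $\kappa$, because $e$ is independent of the signs. Thus $\mathbb E[M_x^2]\ge\kappa k$.

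Flipping $\sigma_0$ negates $M_x$, so some letter gives $M_x\le-\sqrt{\kappa k}$. Starting from the empty word, append such a letter $d$ times. ∎

### A.3 A Covering Problem with Monotone Columns

**Mirrored rows.** The function $\phi_{\nu,e}$ is a signed sum of four interval indicators, one for each value of $(\sigma_0,\sigma_{i+1})$. An interval indicator is a difference of two nondecreasing $\{0,1\}$-valued functions. So we can write $\phi_{\nu,e}=\phi^+-\phi^-$ with $\phi^\pm:[P]\to\{0,\dots,4\}$ nondecreasing.

Let $R=2P+1$, and define a function on the integers by
$$g_{\nu,e}(p)=\begin{cases}0,&p\le0,\\ \phi^+(p),&1\le p\le P,\\ 8-\phi^-(R-p),&P<p<R,\\ 8,&p\ge R.\end{cases}$$
This function is nondecreasing, and
$$g_{\nu,e}(p)+g_{\nu,e}(R-p)=8+\phi_{\nu,e}(p)\qquad(p\in[P]).\tag{3}$$

**Layers.** We use $q=dk$ layers and $s=qR$ rows. Note that $2^q\le P\le2^{3q}$. For $\ell\in[q]$ and $j\in[s]$, put
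$$G_{\ell,\nu,e}(j)=2^\ell\,g_{\nu,e}\big(j-(\ell-1)R\big).$$
There is one arm for each $i=(\ell,\nu,C)\in[q]\times V\times\mathcal C$. Its column $A_i$, the demand $b$, and the budget $K$ are
$$A_i=\sum_{e\in C}G_{\ell,\nu,e},\qquad b=\sum_{\ell,\nu,e}G_{\ell,\nu,e},\qquad K=\frac{q|V|n}{3}.$$
Every $A_i$ is a nondecreasing sequence of nonnegative integers.

**Lemma 3.**

1. *If $(U,\mathcal C)$ has an exact cover, then some set $S$ of $K$ arms has $\sum_{i\in S}A_i=b$.*
2. *If $(U,\mathcal C)$ is $\kappa$-far and $\sum_{i\in S}A_i\ge b$ in every row, then $|S|\ge K+\Gamma$, where*
$$\Gamma=\frac{qd\sqrt{\kappa k}}{72}=\frac{\sqrt\kappa}{72}\cdot\frac{q^2}{\sqrt k}.$$

*Proof.* For part 1, select the exact cover at every site of every layer.

For part 2, let $\delta_{\ell,\nu,e}$ be the number of arms $(\ell,\nu,C)\in S$ with $e\in C$, minus one. Put
$$t_\ell=\sum_{\nu,e}\delta_{\ell,\nu,e},\qquad u_\ell=\sum_{\ell'\le\ell}2^{\ell'-\ell}t_{\ell'},\qquad u_0=0.$$
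Then $\sum_\ell t_\ell=3(|S|-K)$ and $t_\ell=u_\ell-u_{\ell-1}/2$. Also,
$$\sum_{i\in S}A_i-b=\sum_{\ell,\nu,e}\delta_{\ell,\nu,e}\,G_{\ell,\nu,e}.$$

Consider row $(\ell-1)R+p$ with $p\in[R]$. In this row, $G_{\ell',\nu,e}$ equals $0$ for $\ell'>\ell$ and $8\cdot2^{\ell'}$ for $\ell'<\ell$. Dividing the covering inequality by $2^\ell$ gives
$$\sum_{\nu,e}\delta_{\ell,\nu,e}\,g_{\nu,e}(p)+4u_{\ell-1}\ge0.\tag{4}$$
For $p=R$, this reads $8t_\ell+4u_{\ell-1}\ge0$, that is, $u_\ell\ge0$.

Since the instance is $\kappa$-far, Lemma 2 applies to layer $\ell$ and supplies a leaf $p$. Add the inequalities (4) for $p$ and for $R-p$. By (3),
$$8t_\ell-d\sqrt{\kappa k}+8u_{\ell-1}\ge0,\qquad\text{equivalently}\qquad 8u_\ell+4u_{\ell-1}\ge d\sqrt{\kappa k}.$$
Summing over $\ell$ and using $u_\ell\ge0$, we get $12\sum_\ell u_\ell\ge qd\sqrt{\kappa k}$. Hence
$$3(|S|-K)=\sum_\ell\Big(u_\ell-\frac{u_{\ell-1}}2\Big)\ge\frac12\sum_\ell u_\ell\ge\frac{qd\sqrt{\kappa k}}{24}.\qquad∎$$

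### A.4 Finishing the Proof of Theorem 1

Let $\lambda=2s$ and $W=\sum_j2^{\lambda b(j)}$. Define
$$w_j=\frac{2^{\lambda b(j)}}W,\qquad v_j=\sum_{j'>j}w_{j'},\qquad F_i(x)=2^{-\lambda A_i(j)}\ \text{ for }x\in[v_j,v_{j-1}),$$
and $F_i(1)=1$. Since $A_i$ is nonnegative and nondecreasing, $F_i$ is a CDF on $[0,1]$.

An arm in layer $\ell$ has $A_i(j)\in2^\ell\cdot\{0,\dots,24\}$. It therefore has at most 24 positive support points, and one more at $0$.

The number of arms, the number of rows, and all entries of $A_i$ and $b$ are at most $2^{O(q)}$. The instance can thus be written in time $2^{O(q)}$. Some CDF values need more than $\lambda$ bits, so for an absolute constant $c_0$,
$$2^q\le N\le2^{c_0q}.\tag{5}$$
Put $c=1/c_0$ and $\rho=s/W$.

**Lemma 4.** *If $(U,\mathcal C)$ has an exact cover, then $L_D(S^*)\le\rho$. If it is $\kappa$-far, then $L_D(S)>2^{N^c}\rho$ whenever $|S|<K+\Gamma$.*

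*Proof.* By (1),
$$L_D(S)=\frac1W\sum_{j=1}^s2^{\lambda\left(b(j)-\sum_{i\in S}A_i(j)\right)}.$$
The set from Lemma 3(1) makes every exponent zero. In the $\kappa$-far case, Lemma 3(2) gives a row with a deficit, and the deficit is at least 1 by integrality. So $L_D(S)\ge2^{2s}/W\ge2^s\rho$. Finally, $s>2^q\ge N^c$. ∎

*Proof of Theorem 1.* Run the assumed algorithm on this instance and compute $L_D(S)$ exactly. If $h(N)<\Gamma$, then by Lemma 4 and its proof, $L_D(S)<2^s\rho$ holds in the exact cover case and fails in the $\kappa$-far case. This solves the problem of Lemma 1 in time $2^{O(q)}=n^{O(d)}$. It remains to choose $d$ so that $h(N)<\Gamma$.

For part 1, (5) gives $h(N)=O(q^{3/2})$ with a constant independent of $d$. Since $\Gamma=\sqrt{\kappa d}\,q^{3/2}/72$, a large constant $d$ suffices, and the running time is polynomial.

For part 2, fix $\gamma>0$ and take $d=\lceil n^\gamma\rceil$. By (5), $\log\log N\ge\log q\ge\gamma k/2$. Therefore
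$$\frac{\log^2N}{\sqrt{\log\log N}}\le c_0^2\sqrt{2/\gamma}\cdot\frac{q^2}{\sqrt k}.$$
So $h(N)<\Gamma$ for all large $n$, and an NP-hard problem is solved in time $2^{O(n^\gamma\log n)}$. Since $\gamma$ is arbitrary and polynomial-time reductions increase length only polynomially, the claim follows. ∎

## B Missing Proofs from Section 4

### B.1 One Rounding Step

The next lemma uses only that $w_j\ge0$, that $\sum_jw_j\le1$, and that $a_{ij}$ is nonnegative and nondecreasing in $j$.

**Lemma 5.** *Let $0<\theta\le1/4$, $H\ge2$, and $\eta=\min\{\theta,2\theta^2H\}$. Suppose $y\in[0,1]^m$ has $n$ fractional coordinates. By solving one linear program, we can find $y'\in[0,1]^m$ that keeps the integral coordinates of $y$ and satisfies:*

1. *$y'$ has at most $7\theta^{-1}\ln(H/\theta)$ fractional coordinates;*
2. *$\|y'\|_1\le\|y\|_1+\eta n$;*
3. *$\Phi(y')\le\Phi(y)+2e^{-H}$.*

*Proof.* First raise to 1 every fractional coordinate with $(1+\eta)y_i\ge1$. Each such coordinate grows by at most $\eta$, and $\Phi$ does not increase. Let $J$ be the set of coordinates that are still fractional. For $z\in[0,1]^J$, put
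$$\omega_j=w_j\exp\Big(-\sum_{i:y_i=1}a_{ij}\Big),\qquad B_j=\sum_{i\in J}y_ia_{ij},\qquad C_j=(1+\eta)B_j,\qquad Z_j=\sum_{i\in J}z_ia_{ij}.$$
The sequences $B$, $C$ and $Z$ are nondecreasing.

Partition the rows into blocks:

- The *low* block contains the rows with $C_j\le\theta^2$.
- The *high* block contains the rows with $C_j>H$.
- The other rows form *middle* blocks, according to which interval $(\theta^2(1+\theta)^r,\theta^2(1+\theta)^{r+1}]$, $r=0,1,\dots$, contains $C_j$.

Each block consists of consecutive rows. Choose rationals $\mu_j\ge0$ with $\sum_j|\mu_j-\omega_je^{-C_j}|\le e^{-2H}$, and impose these equations on $z$:

- **(a)** $\sum_{i\in J}z_i=(1+\eta)\sum_{i\in J}y_i$;
- **(b)** $Z_j=C_j$ at the first and last row of every block;
- **(c)** $\sum_j\mu_j(Z_j-C_j)=0$, once summed over the low rows and once over all middle rows.

The point $z=(1+\eta)y_J$ lies in $[0,1]^J$ and satisfies all of them. Take a vertex $z$ of this polytope, and obtain $y'$ by substituting $z$ for $y_J$. Property 2 follows from (a).

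For property 1, let $\xi=\theta^{-1}\ln(H/\theta)$, which is at least 8. Since $\ln(1+\theta)\ge0.8\theta$, there are at most $2.5\xi+1$ middle blocks. The number of equations is thus at most $5\xi+9\le7\xi$. A vertex has no more fractional coordinates than there are equations.

For property 3, it suffices to bound $\sum_j\omega_j(e^{-Z_j}-e^{-B_j})$. By (b) and monotonicity, each $Z_j$ lies between the values of $C$ at the two ends of its block. In particular, the high rows have $Z_j>H$ and contribute at most $e^{-H}$.

In any other row, the summand equals $\omega_je^{-C_j}\psi_j$, where
$$\psi_j=e^{C_j-Z_j}-e^{C_j-B_j},\qquad|\psi_j|\le e^H.$$
Replacing $\omega_je^{-C_j}$ by $\mu_j$ changes the total by at most $e^{-H}$. It remains to show that $\sum_j\mu_j\psi_j\le0$ over the low rows and over the middle rows.

We have $e^x\le1+x+x^2$ for $|x|\le1$, and $C_j-B_j\ge\eta C_j/2$. So whenever $|C_j-Z_j|\le1$,
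$$\psi_j\le(C_j-Z_j)+(C_j-Z_j)^2-\eta C_j/2.\tag{6}$$

*Low rows.* Here $C_j,Z_j\in[0,\theta^2]$, so $(C_j-Z_j)^2\le\theta^2(C_j+Z_j)$. By (6) and (c),
$$\sum_j\mu_j\psi_j\le(2\theta^2-\eta/2)\sum_j\mu_jC_j\le0,$$
because $\eta\ge4\theta^2$.

*Middle rows.* Here $C_j$ and $Z_j$ differ by a factor of at most $1+\theta$. If $\eta=\theta$, then $Z_j\ge B_j$, so $\psi_j\le0$. Otherwise $\eta=2\theta^2H<\theta$, which gives $\theta H<1/2$. In that case $|C_j-Z_j|\le\theta C_j\le1$ and $(C_j-Z_j)^2\le\theta^2HC_j=\eta C_j/2$. Now (6) gives $\psi_j\le C_j-Z_j$, and (c) completes the proof. ∎

### B.2 Proof of Theorem 2

In each execution of step 4 we have $1/\theta\le n$. By Lemma 5(1), at most $7\theta^{-1}\ln(nH)\le n/2$ fractional coordinates remain. So $n$ at least halves in every iteration.

**Value.** An iteration increases $\Phi$ by at most $2e^{-H}\le2e^{-\Lambda}/n$, and it has $n\ge56$. The total increase is therefore at most $e^{-\Lambda}$. Step 5 does not increase $\Phi$. Adding the error of step 1 and applying (2) twice, we get
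$$L_D(S)\le L_D(S^*)+6e^{-\Lambda}\le L_D(S^*)+\epsilon.$$

**Size.** We bound the growth of $\|y\|_1$ in three phases.

- If $n>\Lambda^2$, then $H=O(\sqrt n)$ and $\theta=O(\log n/n)$. The iteration adds at most $2\theta^2Hn=O(n^{-1/4})$. These amounts sum to $O(\Lambda^{-1/2})$. Choose $\Lambda_0$ so large that the sum is at most $1/2$ and that $\theta\le1/4$ whenever $n>\Lambda^2$.
- There are $O(\log\Lambda)$ iterations with $n\le\Lambda^2$. Each adds at most $\theta n=O(\log\Lambda)$.
- At step 5, either $n=0$ or $n<56\lceil\log(nH)\rceil$. Hence $n=O(\log\Lambda)$, and rounding up adds at most $n$.

Altogether, $|S|\le K+O(\log^2\Lambda)$.

**Time.** Step 1 minimizes a convex function over an explicit polytope. The function has Lipschitz constant $\mathrm{poly}(m,\Lambda)$ there, and it and its gradient can be evaluated to any precision in polynomial time. The ellipsoid method [8] thus performs this step in time $\mathrm{poly}(N,\Lambda)$.

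There are $O(\log m)$ iterations. The equations of each have the form $\mathbf Mz=(1+\eta)\mathbf My_J$, where the entries of $\mathbf M$ have bit length $\mathrm{poly}(N,\Lambda)$ regardless of the bit length of $y$. By Cramer's rule, an iteration adds only $\mathrm{poly}(N,\Lambda)$ bits to the common denominator of $y$. So the total time is polynomial.

The exact guarantee follows from the last observation in Section 2. ∎

### B.3 Proof of Proposition 1

Take $U=[6]$ and
$$\mathcal C=\big\{\{1,2,3\},\{1,4,5\},\{2,4,6\},\{3,5,6\}\big\}.$$
Any two of these triples intersect, so there is no exact cover and the instance is $\frac16$-far. Apply the construction of Appendix A with $d\to\infty$.

Each element lies in exactly two triples. The vector with all $y_i=1/2$ therefore has $\|y\|_1=K$ and $\sum_iy_iA_i=b$, so its relaxed shortfall is $\rho$. By Lemma 4, a set with shortfall at most $\rho$ has at least $K+\Gamma$ arms. Since $k=3$, (5) gives $\Gamma=\Omega(\log^2N)$. ∎

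### B.4 Proof of Theorem 3

Put $\tau=1/(2\Lambda^4)$ and $n_0=2\Lambda^5$. We generate a list of sets of size at most $K+1$ and return the one with the largest $r_D$. The list includes all sets of size at most $\min\{K,n_0\}$, so we may assume $|S^*|>n_0$.

**Removing large entries.** Let $j(i)$ be the first row with $a_{ij}>\tau$, or $s+1$ if there is none. By enumeration, guess the set $I$ of the $n_0$ arms of $S^*$ with the smallest values of $j(i)$. Let $j_0=\max_{i\in I}j(i)$.

Every row $j\ge j_0$ has $\sum_{i\in I}a_{ij}>\Lambda$. Together these rows contribute at most $e^{-\Lambda}$ to $\Phi(\mathbf 1_S)$ for any $S\supseteq I$. Delete them, and call the remaining objective $\Phi'$.

Also delete the arms outside $I$ that have $j(i)<j_0$. None of them belongs to $S^*$. All remaining entries of arms outside $I$ are now at most $\tau$.

**Rounding.** Fix $y_i=1$ for $i\in I$, and run Algorithm 1 on $\Phi'$ until at most $\Lambda^2$ coordinates are fractional. By the estimates in Section B.2, at that point
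$$\|y\|_1\le K+\tfrac12,\qquad\Phi'(y)\le\Phi'(\mathbf 1_{S^*})+2e^{-\Lambda}.$$
Add to the list every set of size at most $K+1$ obtained by rounding the fractional coordinates. We claim that one of these sets has $\Phi'(\mathbf 1_S)\le\Phi'(y)$.

Let $\eta=1/(2\Lambda^2)$. Raise coordinates to 1 and define $J,\omega,B,Z$ as at the start of the proof of Lemma 5. Let $k_1$ be the number of coordinates now equal to 1. Since $\eta\Lambda^2=1/2$, the vector $(1+\eta)y_J$ belongs to
$$\Big\{z\in[0,1]^J:\ \sum_iz_i\le K+1-k_1\Big\}.$$
This polytope is integral, so it contains a $\{0,1\}$-vector $z$ with $\sum_j\omega_jZ_j\ge(1+\eta)\sum_j\omega_jB_j$. Moreover, $Z_j\le\Lambda^2\tau=\eta$. Using $x/(1+x)\le1-e^{-x}\le x$ for $x\ge0$, we obtain
$$\sum_j\omega_j(1-e^{-Z_j})\ge\frac{\sum_j\omega_jZ_j}{1+\eta}\ge\sum_j\omega_jB_j\ge\sum_j\omega_j(1-e^{-B_j}).$$
This proves the claim.

Restoring the deleted rows and applying (2) twice gives $L_D(S)\le L_D(S^*)+7e^{-\Lambda}\le L_D(S^*)+\epsilon$. The running time is $m^{n_0}2^{\Lambda^2}\mathrm{poly}(N,\Lambda)=N^{O(\Lambda^5)}$. ∎

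## C Proof of Corollary 1

The argument is the optimism analysis of [2], with an additive oracle error. Round each observation up to a multiple of $1/\lceil\sqrt T\rceil$. This changes every $r_D(S)$ by at most $T^{-1/2}$, so at a cost of $O(\sqrt T)$ regret we may assume that $D$ is supported on this grid.

Play each arm once. In round $t>m$, let $T_i$ be the number of observations of arm $i$ and $\hat F_i$ their empirical CDF. Choose a rational $c_i$ of $O(\log T)$ bits between $\sqrt{3\ln t/(2T_i)}$ and twice this value. Let $\underline D$ be the product distribution with CDFs $\underline F_i(x)=\max\{\hat F_i(x)-c_i,0\}$ for $x<1$ and $\underline F_i(1)=1$. Play the output $S_t$ of Algorithm 1 on $\underline D$ with $\epsilon=1/T$. Theorem 2 gives the bounds on $|S_t|$ and on the running time.

The Dvoretzky–Kiefer–Wolfowitz inequality [14] states that the empirical CDF of $n$ independent samples satisfies $\Pr[\|\hat F-F\|_\infty>x]\le2e^{-2nx^2}$. Take a union bound over arms and sample counts. With probability at least $1-2m/t^2$, we have $F_i-2c_i\le\underline F_i\le F_i$ for all $i$. On this event, (1) gives
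$$\mathsf{OPT}\le r_{\underline D}(S^*)\le r_{\underline D}(S_t)+\frac1T\le r_D(S_t)+2\sum_{i\in S_t}c_i+\frac1T.$$

The initial rounds and the failure events contribute $O(m)$ regret. There are at most $K'T$ observations in total, so the Cauchy–Schwarz inequality gives
$$\sum_{t>m}\sum_{i\in S_t}T_i^{-1/2}\le2\sqrt{mK'T}.$$
Summing over the rounds yields the stated bound. ∎
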